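# Learning Coefficients of Vandermonde Matrix-Type Singularities with Arbitrary Degrees: Exact Values for $M\ge N$ and Two-Sided Bounds for $H\ge MN$

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the real log canonical threshold of Vandermonde matrix-type singularities with $N$ inputs, $M$ outputs and $H$ units. The degrees of the monomials may form any nonempty set of positive integers, finite or infinite. For $M\ge N$, we obtain a closed formula that holds for every $H$. If degree one occurs, the formula also holds when one column of the coefficient matrix is a nonzero constant. For arbitrary $M$ and $N$, and $H\ge MN$, we prove that a known upper bound becomes a lower bound when $H$ is decreased by $MN$. The results apply to bias-free three-layered networks at the zero parameter, for every analytic activation function that vanishes at zero.

## 1. Introduction

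The learning coefficient governs the generalization error of Bayesian estimation in a singular model [2]. For three-layered neural networks, its computation leads to Vandermonde matrix-type singularities. These depend on the numbers $N$, $M$, $H$ of input, output and hidden units, and on a set of degrees, usually taken to be $\{1,1+Q,1+2Q,\dots\}$.

Most earlier results are upper bounds. Watanabe [3] gave one for the hyperbolic tangent, and Aoyagi and Nagata [4] treated general $Q$. Aoyagi [1, Theorem 5] improved these bounds by recursive blowups, both for the basic singularity and for its variant with a constant column. Kurumadani [5] extended two of her three bounds to other analytic activation functions. Exact values were obtained for $N=1$ [6], for $H\le3$ [7], and for the linear model [8]. The dependence on the size of the network is described as unknown in [9].

In this paper, we allow an arbitrary set of degrees. Theorem 1 gives the exact value for every $H$ when $M\ge N$. In that range, it replaces both inequalities of [1, Theorem 5] by equalities, for every $Q$. Theorem 2 shows, for all $M$, $N$ and $H\ge MN$, that the bounds of [1,5] are sharp up to a shift of $MN$ units. We do not obtain a general exact formula for $M<N$, and we do not compute the order of the pole.

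The proofs use no explicit resolution. We describe the threshold by generic arcs, an idea familiar from contact loci [10] and applied to the linear model in [11]. The main estimate, Lemma 6, adapts Castelnuovo's method of cutting by hyperplanes through general points [12]. For Theorem 2, we pass from a system of polynomials to its linear combinations, as in [13], and use semialgebraic geometry to bound oscillatory integrals, in the spirit of [14].

Section 2 recalls learning coefficients. Section 3 states the theorems, proves the upper bounds and gives applications. Section 4 concludes. The lower bounds are proved in the appendices.

## 2. Learning Coefficients and Volumes

Suppose that a learning model contains the true distribution and that the prior is smooth and positive. Under the conditions of [2], the expected Bayesian generalization error for $n$ samples is $\lambda/n+o(1/n)$. Here $\lambda$ is the smallest local log canonical threshold of the Kullback function.

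Let $\Phi$ be a polynomial map vanishing at $w^*$. The threshold $\lambda_{w^*}(\|\Phi\|^2)$ is minus the largest pole of $\int\|\Phi\|^{2z}dw$, taken over a small neighborhood of $w^*$. It depends only on the ideal generated by the entries of $\Phi$. In that neighborhood,
$$\operatorname{vol}\{\|\Phi\|\le\varepsilon\}=\varepsilon^{2\lambda_{w^*}+o(1)}\qquad(\varepsilon\to0)$$
(see [2]). If the entries of $\Phi$ are homogeneous, scaling shows that the formula for $w^*=0$ holds in every bounded neighborhood of the origin. In particular, $\lambda_0\le\lambda_{w^*}$ for all $w^*$, as in [1, Theorem 2].

## 3. Main Theorems and Vandermonde Matrix-Type Singularities

**Definition 1.** Let $S$ be a nonempty set of positive integers. For $a_i\in\mathbb R^M$ and $b_i\in\mathbb R^N$, put
$$\Phi=\Big(\sum_{i=1}^Ha_i\,b_i^{\beta}\Big)_{|\beta|\in S}.$$
If $S$ is infinite, we keep only the degrees below a bound so large that the ideal is unchanged. Let $\lambda_S(H)=\lambda_0(\|\Phi\|^2)$, with $\lambda_S(0)=0$. Let $\lambda^*_S(H)$ be the threshold at the origin when $a_H$ is replaced by a constant $a^*\ne0$.

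For $S_Q=\{1,1+Q,\dots\}$, these are the two thresholds of [1, Theorem 5]. Only the first $H$ degrees are used there, but they generate the same ideal. Indeed, $\ell^{1+jQ}\prod_i(\ell^Q-\ell(b_i)^Q)$ vanishes at every $b_i$ for each linear form $\ell$, and powers of linear forms span all forms.

Near $a_H=a^*$, an invertible matrix depending analytically on $a_H$ takes $a_H$ to $a^*$. Hence $\lambda_S^*(H)$ is a local threshold of $\|\Phi\|^2$, and
$$\lambda_S^*(H)\ge\lambda_S(H).\tag{1}$$

**Definition 2.** For $d\in S$, let $d'$ be the next element of $S$. If there is none, put $d'=\infty$ and $1/d'=0$. Put
$$D_d=\sum_{l\in S,\ l\le d}\binom{N+l-1}{l},\qquad K_d=\frac1N\sum_{l\in S,\ l\le d}l\binom{N+l-1}{l}.$$
Let $\Lambda$ be the piecewise linear function through $(0,0)$ and the points $(MK_d,MD_d)$, constant after the last point if $S$ is finite.

The slope of $\Lambda$ just before $MK_d$ is $N/d$, so $\Lambda$ is concave. For $S=S_Q$, the numbers $\Lambda(H)/2$ and $MH/2$ are $\mathrm{bound}_2$ and $\mathrm{bound}_3$ of [1]. We write $x_+=\max(x,0)$.

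**Theorem 1 (Exact values).** *Assume $M\ge N$. For every $S$ and every $H\ge1$,*
$$2\lambda_S(H)=\Lambda(H)-\sum_{d\in S}\Big(\frac1d-\frac1{d'}\Big)\Big\lfloor\frac{(N-|H-MK_d|)_+^2}{4}\Big\rfloor .\tag{2}$$
*If $1\in S$, then $\lambda_S^*(H)=\lambda_S(H)$.*

At most one term of the sum is nonzero, since $M(K_{d'}-K_d)\ge N(N+1)\ge2N$.

**Theorem 2 (Two-sided bounds).** *For all $M$, $N$, $S$ and all $H\ge MN$,*
$$\min\{M(H-M),\,\Lambda(H-MN)\}\le2\lambda_S(H)\le\min\{MH,\,\Lambda(H)\}.$$

By concavity, the ratio of the two bounds is at least $1-MN/H$, whatever $S$ is. By (1), the lower bound also holds for $\lambda_S^*(H)$.

**Example 1.** Let $M=N=4$ and $S=\{1,2,4,6,\dots\}$. For $H=4$, we have $\Lambda=16$ and $2\lambda_S=14$. For $H=24$, we have $\Lambda=56$ and $2\lambda_S=55$.

We first exchange the $a_i$ for a polynomial map. Let $P:\mathbb R^N\to\mathbb R^M$ range over the polynomial maps that use the monomials occurring in $\Phi$ and have coefficients in $[-1,1]$. Put
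$$v(P,\varepsilon)=\operatorname{vol}\{x\in[-1,1]^N:\|P(x)\|\le\varepsilon\}.$$

**Lemma 1.** *We have $\int v(P,\varepsilon)^H\,dP=\varepsilon^{2\lambda_S(H)+o(1)}$. In particular, $\lambda_S(H)$ is nondecreasing and concave in $H$.*

(Proof) Fix the matrix $B=(b_i^\beta)$, with singular values $\sigma_l$. The volume of the $(a_i)$ in a cube with $\|\Phi\|\le\varepsilon$ is comparable to $\prod_l\min(1,\varepsilon/\sigma_l)^M$. So is the volume of the $P$ with $\|P(b_i)\|\le\varepsilon$ for all $i$. Integrating over the $b_i$ gives the formula. Monotonicity follows because $v$ is bounded, and concavity follows from Hölder's inequality. Q.E.D.

With $h=H-MK_d$, put
$$F(d,m)=MD_d+\frac{Nh}{d}-\Big(\frac1d-\frac1{d'}\Big)m(h+N-m).$$

**Lemma 2.** *For all $M,N$, $d\in S$ and $0\le m\le\min(N,H)$, we have $2\lambda_S(H)\le F(d,m)$. If moreover $1\in S$ and $H-1\ge\max(m,D_d-N)$, then $2\lambda^*_S(H)\le F(d,m)$.*

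(Proof) Let $t_j=1/d'$ for $j\le m$ and $t_j=1/d$ for $j>m$, and write $|t|=\sum t_j$. Take
$$b_i=\begin{pmatrix}1&0\\ C&1\end{pmatrix}\operatorname{diag}(\varepsilon^{t_j})\,y_i ,$$
where $C$ is an $(N-m)\times m$ matrix and $y_1,\dots,y_m$ form a basis of $\mathbb R^m\times\{0\}$. Let $(C,y)$ range over a small box around a general point. The resulting set of $b$ has volume comparable to $\varepsilon^{H|t|-m(N-m)(1/d-1/d')}$.

On this set, $\|\Phi\|=O(\varepsilon)$ as soon as
$$\Big\|\sum_ia_iy_i^\beta\Big\|\le\varepsilon^{1-\langle\beta,t\rangle}\qquad(|\beta|\in S,\ |\beta|\le d).$$
These conditions are linear in $a$, with bounded coefficients and nonnegative exponents. By the pigeonhole principle, they hold on a set of volume at least a constant times $\varepsilon^{MD_d-MK_d|t|}$. The two exponents add up to $F(d,m)$.

For $\lambda^*_S$, we may take $a^*=(1,0,\dots,0)$. Use the same construction for $b_1,\dots,b_{H-1}$, and take $b_H=-\sum_{i<H}a_{i1}b_i+O(\varepsilon)$. This contributes $\varepsilon^N$ and takes care of the degree one entries in the first row of $\Phi$.

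The other conditions for that row concern the functions
$$\sum_{i<H}a_{i1}y_i^\beta+\Big(-\sum_{i<H}a_{i1}y_i\Big)^\beta\qquad(|\beta|\in S,\ 2\le|\beta|\le d).$$
For general $y$, they form a submersion at $(a_{i1})=0$, since $H-1\ge D_d-N$. The normalization of $y_1,\dots,y_m$ does not matter here, because the rank is invariant under $GL_N$. Thus the same volume estimate applies. Compared with the first case, the exponent changes by $-|t|+N-(N-|t|)=0$. Q.E.D.

The upper bound in Theorem 2 follows from the case $m=0$ and from the singular value formula in Lemma 1, which gives $2\lambda_S\le M\max\operatorname{rank}B$.

Now let $M\ge N$. Let $d$ be the largest element of $S$ with $H>MK_d-N$, or $\min S$ if there is none. The right side of (2) equals $F(d,m)$ for $m=\min(N,\lfloor(h+N)/2\rfloor_+)$. Since $MK_d\ge D_d\ge N$, we have $m\le H/2$, and Lemma 2 gives both upper bounds in Theorem 1.

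The right side of (2) is linear in $H$ between consecutive points of the list consisting of $0$ and
$$H_{d,m}=MK_d-N+2m-1\qquad(d\in S,\ 1\le m\le N).$$
If $S$ is finite, it is constant after the last point. By Lemma 1 and (1), Theorem 1 therefore reduces to
$$2\lambda_S(H_{d,m})\ge MD_d+\frac{m(m-1)}{d'}-\frac{(N-m)(N-m+1)}{d}.\tag{3}$$
We prove (3) in Appendix C, and the lower bound of Theorem 2 in Appendix D.

### 3.1. A Learning Coefficient for a Three-Layered Neural Network

Consider the regression function $\sum_ia_i\sigma(b_i\cdot x)$ with Gaussian noise and a compactly supported input density. Let $\sigma\not\equiv0$ be analytic with $\sigma(0)=0$, and let $S$ be the set of degrees in its Taylor series. The Taylor coefficients in $x$ are nonzero multiples of the entries of $\Phi$. By the usual reduction to the ideal of coefficients [4,6], $\lambda_S(H)$ is the local learning coefficient at the zero parameter. Example 1 is the case of the swish function.

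For $\sigma=\tanh$ and a true network with $r\ge1$ essential units, Theorems 1 and 2 of [1] express the learning coefficient as the minimum of
$$\frac{Mr'}2+\lambda_{S_2}(H_0)+\sum_{\alpha=1}^r\lambda^*_{S_1}(H_\alpha)+\sum_{\alpha=r+1}^{r'}\lambda_{S_1}(H_\alpha-1).$$
The minimum is over $r'\ge r$ and $H_0+\dots+H_{r'}=H$, with $H_\alpha\ge1$ for $\alpha\ge1$.

Let $M\ge N$. Then $\lambda^*_{S_1}=\lambda_{S_1}$ is concave, with increments at most $N/2\le M/2$. So a group with $\alpha>r$ can be merged into the first group without increasing the sum. By concavity, the minimum puts all surplus units in one group. We obtain
$$\lambda=\frac{r(M+N)}2+\min\Big\{\lambda_{S_2}(H-r),\ \lambda_{S_1}(H-r+1)-\frac N2\Big\},$$
where both terms are given by (2).

### 3.2. A Learning Coefficient for a Polynomial Network

Let $S$ be finite and $d=\max S$. For $M\ge N$, the threshold reaches the regular value $MD_d/2$ if and only if $H\ge MK_d+N-1$. For arbitrary $M$, it has this value when $H\ge\max\{D_d+M,\ M(K_d+N)\}$. For $S=\{1\}$, (2) is the rank zero formula of [8].

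## 4. Conclusions

For $M\ge N$, the threshold of a Vandermonde matrix-type singularity is given by one formula, for all widths and all sets of positive degrees. It falls below $\Lambda(H)/2$ exactly when $|H-MK_d|\le N-2$ for some $d\in S$. At these widths, the exponent is attained by input weights lying close to a proper subspace. For $M<N$, Theorem 2 determines the threshold up to a relative error $MN/H$. Closing this gap requires further arguments.

## Appendix A

We use the following results. A family of sets has *bounded complexity* if its members are fibers of one semialgebraic set.

**(A1)** Sets defined by first-order formulas over a real closed field are semialgebraic over that field, and admit semialgebraic choice functions. Semialgebraic germs in one variable have Puiseux expansions [15].

**(A2)** A semialgebraic family of compact pairs is semialgebraically trivial over each member of a finite partition of the base (Hardt's theorem), and each pair can be triangulated semialgebraically [15].

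**(A3)** Sets of dimension $n$ and bounded complexity in a fixed ball have bounded $n$-volume [16]. Stokes' formula holds for compact semialgebraic chains [17].

**(A4)** For each $r$, a set of bounded complexity in a fixed ball of $\mathbb R^N$ is a union of boundedly many images of $(0,1)^N$ under maps of bounded $C^r$ norm (the Yomdin–Gromov theorem [18]).

## Appendix B

This appendix sets up generic arcs and proves the main estimate.

Let $\mathbb F=\bigcup_q\mathbb C((\varepsilon^{1/q}))$, with order function $\operatorname{ord}$ and valuation ring $\mathcal O$. A bar denotes the residue in $\mathbb C$.

A *lattice* is a finitely generated $\mathcal O$-module of full rank in an $\mathbb F$-vector space. Any two lattices have proportional bases. The *index* $[L:L']$ is the order of the determinant of a map taking $L$ onto $L'$. It is additive in exact sequences. For a space $U$ of polynomials, $U_{\mathcal O}$ denotes those with coefficients in $\mathcal O$.

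Put $\Gamma(t)=\sum_{i<j}|t_i-t_j|$. Among the matrices over $\mathcal O$, those preserving $\bigoplus\varepsilon^{t_j}\mathcal O$ have index $\Gamma(t)$.

The letter $k$ denotes the algebraic closure of a finitely generated subfield of $\mathbb R$, and $\mathbb F_k$ consists of the series with coefficients in $k$. An *arc over $k$* is a bounded semialgebraic germ at $\varepsilon=0^+$ defined over $k\cap\mathbb R$. We identify it with its Puiseux series.

Derivations of $\mathbb C$ act on $\mathbb F$ coefficientwise. Let $\Delta$ be the $\mathcal O$-module that they generate, and let $\Delta_k$ be generated by those vanishing on $k$. Elements of $\Delta$ do not decrease orders. For an arc $x\in\mathcal O^n$, put
$$c_k(x)=[\mathcal O^n:\Delta_kx],\qquad c(x)=[\mathcal O^n:\Delta x],$$
with value $\infty$ if the rank is less than $n$.

On finitely many arcs, $\Delta$ acts through a finitely generated module. If $\Delta'\subset\Delta$ is the kernel of an $\mathcal O$-linear map to $L/L'$, we say that it has index at most $[L:L']$. Then $[\Delta x:\Delta'x]\le[L:L']$.

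**Lemma 3.** *Let $w(p,x)\in[0,1]$ be semialgebraic over $k\cap\mathbb R$, with $x\in[-1,1]^n$. There is a semialgebraic $w^\sharp(p)\in[0,1]$ over the same field such that $w^\sharp\le\int w\,dx\le C_\eta(w^\sharp)^{1-\eta}$ for all $0<\eta<1$. For each arc $p$ over $k$ with $w^\sharp(p)\ne0$, there is an arc $x$ with*
$$c_k(x)+\operatorname{ord}w(p,x)\le\operatorname{ord}w^\sharp(p).$$

(Proof) For $n=1$, put $w^\sharp=\sup_u\frac u2\operatorname{length}\{x:w>u\}$. This is semialgebraic, and $w^\sharp\le\int w\le2w^\sharp(1-\log w^\sharp)$.

Choose arcs $u,\alpha,\alpha'$ over $k$ such that $w>u$ on $(\alpha,\alpha')$ and $u(\alpha'-\alpha)$ has the order of $w^\sharp(p)$. Take $x=\alpha+z(\alpha'-\alpha)$ with $z\in(0,1)$ transcendental over $k$. The derivation $\partial/\partial z$ sends $x$ to $\alpha'-\alpha$, which proves the claim.

For general $n$, apply $\sharp$ to $x_n,\dots,x_1$ in turn and use Jensen's inequality. Then choose $x_1,\dots,x_n$ in turn, with algebraically independent $z_i$. The matrix $(\partial x_i/\partial z_j)$ is triangular, so the estimates add. Q.E.D.

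A *conjugate* of $x$ over $k$ is its image under an automorphism of $\mathbb C$ fixing $k$. We can choose any finite number of *independent* conjugates, whose coefficient fields are algebraically independent over $k$. Since $k$ is algebraically closed, elements of one of these fields that are linearly independent over $k$ remain so over the algebraic closure of the compositum of the others.

**Lemma 4.** *Let $c_k(x)<\infty$, and let $U$ be an $r$-dimensional space of polynomials defined over $\mathbb F_k$. Put*
$$\mathcal L(U)=\{g\in U: g(x')\in\mathcal O\text{ for all conjugates }x'\}.$$
*Then $\mathcal L(U)$ has a basis $u_1,\dots,u_r$ over $\mathbb F_k$ such that the $\overline{u_i(x)}$ are linearly independent over $k$. Evaluation at $r$ independent conjugates is an isomorphism $\mathcal L(U)\to\mathcal O^r$.*

(Proof) No nonzero polynomial $g$ over $\mathbb F_k$ vanishes at $x$. Indeed, one of least degree would have $\nabla g(x)\ne0$ and $\nabla g(x)\Delta_kx=0$.

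Hence $g\mapsto\operatorname{ord}g(x)$ defines a norm over the complete field $k((\varepsilon^{1/q}))$, where $q$ is a common denominator for $x$ and $U$. A basis of its unit ball has linearly independent residues. By independence, the matrix $(u_i(x^{(j)}))$ is invertible over $\mathcal O$, and all the claims follow. Q.E.D.

Let $x\in\mathcal O^N$ with $c_k(x)<\infty$. Apply Lemma 4 to the affine forms, and take elementary divisors modulo the constants. After a linear change of coordinates in $GL_N(\mathcal O\cap\mathbb F_k)$, we have
$$x_j=p_j+\varepsilon^{s_j}y_j,\qquad p_j\in\mathbb F_k,\quad0\le s_1\le\dots\le s_N,\tag{4}$$
where $1,\bar y_1,\dots,\bar y_N$ are linearly independent over $k$. Put $W=\bigoplus\varepsilon^{s_j}\mathcal O$ in these coordinates, so that all conjugates of $x$ lie in $p+W$.

Let $\tau_1\ge\dots\ge\tau_N\ge0$ be the exponents of the elementary divisors of $\Delta_ky$, and put $\rho=\max_j(s_j-\operatorname{ord}x_j)\ge0$. Then $c_k(x)=|s|+|\tau|$.

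**Lemma 5.** *There is $\Delta'\subset\Delta$ of index at most $\Gamma(s)+\min(|s|,N\rho)$ such that $\delta(p+W)\subset W$ for all $\delta\in\Delta'$. Here $\delta$ acts in the original coordinates.*

(Proof) Let $R$ be the matrix of the new basis. Then $\delta W\subset W$ if and only if $R^{-1}\delta R$ preserves $\bigoplus\varepsilon^{s_j}\mathcal O$. This condition has index at most $\Gamma(s)$. For such $\delta$, we have $\delta p\in\mathcal O^N\cap\varepsilon^{-\rho}W$. It remains to require $\delta p\in W$. Q.E.D.

Call a finite set $\mathcal A$ of monomials *shifted* if it is stable under replacing a factor $x_j$ by $x_i$ with $i<j$. We identify monomials with their exponents. Let $\min\beta$ be the least $j$ with $\beta_j>0$, and put
$$w(\beta)=\langle\beta,s+\tau\rangle-\tau_{\min\beta},\qquad w(0)=0 .$$

**Lemma 6.** *Let $U$ be spanned by a shifted set $\mathcal A$ in the coordinates (4). Then*
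$$[\mathcal L(U):U_{\mathcal O}]\le\sum_{\beta\in\mathcal A}w(\beta).$$
*If some monomial of least degree in $\mathcal A$ is divisible by $x_N$, we may subtract $\rho$ from the right side.*

(Proof) *Charts.* Choose $\partial_l\in\Delta_k$ with $\partial_ly=\varepsilon^{\tau_l}e_l$, where the $e_l$ form a basis of $\mathcal O^N$. The formal series $\psi(z)=e^{z_N\partial_N}\cdots e^{z_1\partial_1}y$ has the form
$$\psi(z)=y+\sum_l\varepsilon^{\tau_l}z_l\psi_l(z),\qquad\psi_l\in\mathcal O[[z]]^N,\quad\psi_l(0)=e_l.\tag{5}$$
Take independent conjugates $y^{(0)},\dots,y^{(N)}$, counting the $\bar e_l$ among the coefficients, and conjugate $\psi$ with them.

The exponentials are ring homomorphisms that fix $\mathbb F_k$ and preserve integrality. Hence every $g\in\mathcal L(U)$, viewed as a function of $y$, is *integral* on these charts: its composition with each of them lies in $\mathcal O[[z]]$.

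*General position.* Each $\bar y^{(i)}$ avoids all proper affine subspaces defined over the field of the other conjugates. Adding the points one at a time, we obtain two facts.

(a) The rows $(1,y^{(i)}_1,\dots,y^{(i)}_j)$, $0\le i\le j$, have a unit determinant. This remains true if one row is replaced by a vector of order zero over $\mathbb F_k$.

(b) For $i<j$, the vectors $y^{(l)}-y^{(i)}$ with $l<j$, $l\ne i$, together with $e_j^{(i)},\dots,e_N^{(i)}$, form a basis of $\mathcal O^N$.

By (a), there is an affine form $Y_j\in y_j+\mathcal O+\sum_{l<j}\mathcal Oy_l$ that vanishes at $y^{(0)},\dots,y^{(j-1)}$ and is a unit at $y^{(j)}$. Write
$$\varepsilon^{s_j}Y_j=X_j-q_j,\qquad X_j\in x_j+\sum_{l<j}\mathcal Ox_l,\quad q_j\in\mathcal O.$$
Evaluating $Y_j$ at $x=0$ and using the second part of (a), we find
$$\operatorname{ord}q_j=s_j-\rho_j,\qquad\rho_j=\max_{l\le j}(s_l-\operatorname{ord}x_l)\ge0 .$$

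*Slices.* Let $\Pi_j=\{Y_{j+1}=\dots=Y_N=0\}$, with coordinates $x_1,\dots,x_j$. By descending induction, we construct charts of $\Pi_j$ at $y^{(0)},\dots,y^{(j)}$, of the form (5) with parameters $z_1,\dots,z_j$. The vectors $\psi_l(0)$ will be changed only by combinations of $e_{j+1},\dots,e_N$.

At $y^{(i)}$ with $i<j$, (b) shows that $dY_j(\psi_j(0))$ is a unit. Hence $Y_j\circ\psi=\varepsilon^{\tau_j}z_j'$, where $z_1,\dots,z_{j-1},z_j'$ are coordinates of $\mathcal O[[z]]$. Setting $z'_j=0$ gives the chart of $\Pi_{j-1}$, in which $\psi_l$ is replaced by $\psi_l-\psi_j\,dY_j(\psi_l)/dY_j(\psi_j)$.

*Induction.* For a shifted set $\mathcal B$ in $x_1,\dots,x_j$, let $\mathcal L_j(\mathcal B)$ consist of the polynomials in its span that are integral on the $j+1$ charts of $\Pi_j$. Let $\ell_j(\mathcal B)$ be its index over the $\mathcal O$-span of $\mathcal B$. All the data have a common denominator, so these modules are lattices once they are bounded. We prove
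$$\ell_j(\mathcal B)\le\sum_{\beta\in\mathcal B}w(\beta).$$
The case $j=0$ is trivial.

As $\mathcal B$ is shifted, its $\mathcal O$-span has the basis $x^\gamma X_j^l$, $(\gamma,l)\in\mathcal B$. For each $\gamma$, list the exponents that occur as $l_0<l_1<\cdots$. The set $\mathcal B_i$ of those $\gamma$ for which $l_i$ exists is shifted.

By the Vandermonde determinant, there is a monic rational combination $\phi_{\gamma i}(u)$ of $u^{l_0},\dots,u^{l_i}$ that vanishes to order exactly $i$ at $u=1$. The polynomials
$$g_{\gamma i}=x^\gamma q_j^{l_i}\phi_{\gamma i}(X_j/q_j)$$
form another $\mathcal O$-basis. The lowest term of $g_{\gamma i}$ in $X_j-q_j$ is a nonzero rational multiple of $q_j^{l_i-i}x^\gamma(X_j-q_j)^i$.

Filter by the order of vanishing along $\Pi_{j-1}$. If $g=(X_j-q_j)^ih$ lies in $\mathcal L_j(\mathcal B)$, then
$$\varepsilon^{i(s_j+\tau_j)}h|_{\Pi_{j-1}}\in\mathcal L_{j-1}(\mathcal B_i).\tag{6}$$

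For the largest value $i_0$ of $i$, we also use the condition $g(x^{(j)})\in\mathcal O$. Take $\gamma\in\mathcal B_{i_0}$ and write $\phi_{\gamma i_0}=(u-1)^{i_0}\phi(u)$. The polynomial
$$\varepsilon^{-i_0\tau_j}\,Y_j^{i_0}\,\phi(X_j/q_j)\prod_l\big(\varepsilon^{-\operatorname{ord}x_l}x_l\big)^{\gamma_l}$$
is a multiple of $g_{\gamma i_0}$, where $\operatorname{ord}x_l$ refers to the arc. It satisfies (6), because the last product is an integral polynomial in $y$.

At $x^{(j)}$, the residue of $X_j/q_j$ is $1$ if $\rho_j>0$, and is transcendental if $\rho_j=0$. So the value of this polynomial at $x^{(j)}$ has order exactly $-i_0\tau_j$. The extra condition therefore lowers the index by at least $i_0\tau_j$, and
$$\ell_j(\mathcal B)\le\sum_i\Big(\ell_{j-1}(\mathcal B_i)+\sum_{\gamma\in\mathcal B_i}\big(l_is_j+i\tau_j-(l_i-i)\rho_j\big)\Big)-i_0\tau_j .$$

Since $i\le l_i$, we have $w(\gamma)+l_is_j+i\tau_j\le w(\gamma,l_i)$ unless $\gamma=0$ and $i\ge1$. There are at most $i_0$ such exceptions, and each exceeds the bound by at most $\tau_j$. This completes the induction.

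Under the last hypothesis of the lemma, $l_0\ge1$ for some $\gamma$ at the step $j=N$. This gives the additional term $-\rho_N=-\rho$. Q.E.D.

## Appendix C

By Lemmas 1 and 3, for any $M$, $N$ and $H\ge1$, there is an arc $P$, over some field $k$, such that
$$c(P)+Hc\le2\lambda_S(H),\qquad\text{where }v(P(\varepsilon),\varepsilon)=\varepsilon^{c+o(1)}.\tag{7}$$
By Lemma 3 again, there is an arc $x$ with $P(x)\in\varepsilon\mathcal O^M$ and $c_k(x)\le c$. Put $E=\Delta_kx$. Since $\Delta_kP=0$,
$$\nabla P(x)E\subset\varepsilon\mathcal O^M.\tag{8}$$

For any space $U$ of polynomials with the degrees occurring in $P$, and any $\Delta'\subset\Delta$ of index at most $\gamma$,
$$c(P)+\gamma\ge[U_{\mathcal O}^M:\Delta'P\cap U^M].\tag{9}$$

We now prove (3). Let $M\ge N$ and $H=H_{d,m}$, and truncate $S$ beyond $d'$ if $d'$ is finite.

**Step 1** (the case $d\ge2$).

Use the coordinates (4). Let $\mathcal A$ be a shifted set with degrees in $S$ and span $U$. Assume that it contains all $x_1^{d-1}x_l$ and satisfies the last hypothesis of Lemma 6.

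Let $\Delta'$ be as in Lemma 5. For $\delta\in\Delta'$ and each conjugate $x'$,
$$(\delta P)(x')=\delta(P(x'))-\nabla P(x')\,\delta x'\in\varepsilon\mathcal O^M+\nabla P(x')W .$$
By (8), the lattice on the right has index at most $[W:E]=|\tau|$ over $\varepsilon\mathcal O^M$. Evaluating at $|\mathcal A|$ independent conjugates, Lemma 4 gives
$$[\Delta'P\cap U^M:\varepsilon\mathcal L(U)^M]\le|\mathcal A||\tau| .$$
By (9) and Lemma 6,
$$c(P)\ge M\sum_{\beta\in\mathcal A}(1-w(\beta))+(M-N)\rho-|\mathcal A||\tau|-\Gamma(s).$$

Let $\nu_j=\#\{\beta\in\mathcal A:\min\beta=j\}$. Replacing one factor $x_j$ by $x_i$ shows that $\nu_i\ge\nu_j$ for $i<j$. For $i=1$, this injection misses the monomials $x_1^{d-1}x_l$ with $l<j$, so $\nu_1-\nu_j\ge j-1$. As $M\ge N$,
$$M\sum_j\nu_j\tau_j-|\mathcal A||\tau|\ge\sum_{i<j}(\nu_i-\nu_j)(\tau_i-\tau_j)\ge\sum_j(j-1)(\tau_1-\tau_j)\ge\Gamma(\tau).$$

Put $t=s+\tau$. Since $s$ increases and $\tau$ decreases, $\Gamma(\tau)-\Gamma(s)=\sum_j(N+1-2j)t_j$. Also, $H+N+1-2j=MK_d+2(m-j)$. Hence (7) gives
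$$2\lambda_S(H)\ge\sum_j\big(MK_d+2(m-j)\big)t_j+M\sum_{\beta\in\mathcal A}\big(1-\langle\beta,t\rangle\big).\tag{10}$$

We average (10) over the following sets, all of which satisfy our assumptions. Let $\mathcal A_0$ consist of all monomials whose degree is in $S$ and at most $d$.

- For $1\le i<m$, add to $\mathcal A_0$ the monomials of degree $d'$ in $x_1,\dots,x_i$. If there are $n_i$ of them, give this set the weight $2i/(Md'n_i)$.
- For $m\le i<N$, remove from $\mathcal A_0$ the monomials of degree $d$ in $x_{i+1},\dots,x_N$. If there are $n_i$ of them, give this set the weight $2(N-i)/(Mdn_i)$.

Each of these $N-1$ weights is at most $1/M$. Give $\mathcal A_0$ the remaining weight.

The average of $M\sum_{\mathcal A}\beta_j$ is $MK_d+2(m-j)$, so the terms in $t$ cancel. The average of $M|\mathcal A|$ is the right side of (3). If $d'=\infty$, we omit the sets with $i<m$. The remaining coefficients of the $t_j$ are then nonnegative, and (3) follows again.

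**Step 2** (the case $d=1$).

Here $H=M-N+2m-1$. Replacing $x$ by $x+\varepsilon z$, with new independent transcendentals $z_j$, we may assume $E\supset\varepsilon\mathcal O^N$. Write $E=\bigoplus\varepsilon^{t_j}\mathcal Oe_j$, where the $e_j$ form a basis of $\mathcal O^N$ and $t_1\le\dots\le t_N\le1$.

Put $t_0=\operatorname{ord}x$. In this step, $\rho\ge0$ denotes the least number with $\varepsilon^\rho x\in E$. Then $0\le t_1-t_0\le\rho$.

Let $\Delta''=\{\delta:\delta x=0,\ \delta E\subset E\}$. We claim that
$$[\Delta P:\Delta''P]\le\Gamma(t)+\sum_j\min(\rho,t_j-t_0)\le\Gamma(t)+(N-1)\rho+t_1-t_0.\tag{11}$$
The condition $\delta x\in E$ has index at most $\sum_j(t_j-t_0)$. Subtracting an element of $\Delta_k$ then makes $\delta x=0$ without changing $\delta P$.

Next, let $R=(e_1,\dots,e_N)$, $x=R\xi$ and $A=R^{-1}\delta R$. From $A\xi=-\delta\xi$, we get $\operatorname{ord}(A\xi)_j\ge t_j-\rho$. The matrices over $\mathcal O$ with this property have index $\sum_j(t_j-t_0-\rho)_+$, and they include all those preserving $\bigoplus\varepsilon^{t_j}\mathcal O$. Thus the condition $\delta E\subset E$ has index at most $\Gamma(t)-\sum_j(t_j-t_0-\rho)_+$. This proves (11).

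Let $g=\delta P$ with $\delta\in\Delta''$. Applying $\delta$ to $P(x)$ and to (8) gives
$$g(x)\in\varepsilon\mathcal O^M,\qquad\nabla g(x)E\subset\varepsilon\mathcal O^M.\tag{12}$$

Put $\Omega_j=\varepsilon\mathcal O^M+\varepsilon^{t_j}\nabla P(x)\mathcal O^N$. Let $v'\in E\cap\varepsilon^{t_j}\mathcal O^N$ and $v=\partial x$ with $\partial\in\Delta_k$. Applying $\partial$ to $\nabla P(x)v'$ gives $\nabla^2P(x)(v,v')\in\Omega_j$. If $\nabla g(x)=0$, then $\delta$ preserves $\Omega_j$, and applying $\delta$ gives $\nabla^2g(x)(v,v')\in\Omega_j$.

Modulo $\varepsilon\mathcal O^M$, the lattice $\Omega_j$ is generated by multiples of the $\nabla P(x)e_l$ with $l>j$. Since $M\ge N$, the dual of $\mathcal O^M$ has a basis in which $\alpha_1$ kills these vectors for $l\ge2$ and, if $N\ge2$, $\alpha_2$ kills them for $l\ge3$. So if $\nabla g(x)=0$,
$$\operatorname{ord}\alpha_h\big(\nabla^2g(x)(e_i,e_j)\big)\ge1-t_i-t_j\qquad(i\le j,\ h\le\min(2,j)).\tag{13}$$

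Assume $d'<\infty$, and let $U$ be spanned by the forms of degrees $1$ and $d'$. Choose coordinates $u$ over $\mathcal O$ in which $x=(\varepsilon^{t_0},0,\dots,0)$. We estimate the index in (9) by taking $1$-jets at $x$, and treat the image and the kernel separately.

The $1$-jets of $U_{\mathcal O}$ include those of all integral linear forms. They also include the jet $(\varepsilon^{d't_0},0)$, which comes from $u_1^{d'}-d'\varepsilon^{(d'-1)t_0}u_1$. Imposing (12) on the gradient and then on the value therefore contributes at least
$$M\sum_j(1-t_j)+M\max(\rho,1-d't_0).$$

The polynomials $u_1^{d'-2}u_iu_j$ and $(u_1^{d'-1}-\varepsilon^{(d'-1)t_0})u_j$, with $i,j\ge2$, have zero $1$-jet. Their Hessians span $\varepsilon^{(d'-2)t_0}$ times the integral symmetric forms $q$ with $q(x,x)=0$. Choose $i_0$ with $\operatorname{ord}\xi_{i_0}=t_0$. The entries $q(e_i,e_j)$ with $i\le j$, other than $q(e_{i_0},e_{i_0})$, are coordinates on these forms. Put
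$$\theta_{ij}=1-(d'-2)t_0-t_i-t_j.$$
Then (13) contributes at least the sum of the $(\theta_{ij})_+$ over the ordered pairs $(i,j)\ne(i_0,i_0)$.

The missing term is supplied by
$$M\max(\rho,1-d't_0)-(N-1)\rho-(t_1-t_0)\ge\max(\rho,1-d't_0)-(t_1-t_0)\ge(\theta_{i_0i_0})_+ .$$
Together with (11), this yields
$$c(P)\ge M\sum_j(1-t_j)-\Gamma(t)+\sum_{i,j}(\theta_{ij})_+ .$$

Since $t_0\le(t_i+t_j)/2$,
$$\sum_{i,j}(\theta_{ij})_+\ge\frac2{d'}\sum_{i+j\le m}\theta_{ij}\ge\frac{m(m-1)}{d'}-\sum_{j<m}2(m-j)t_j .$$
Finally, $(H-M)|t|-\Gamma(t)=\sum_j2(m-j)t_j$. So (7) gives
$$2\lambda_S(H)\ge MN+\frac{m(m-1)}{d'}-\sum_{j>m}2(j-m)t_j ,$$
and $t_j\le1$ gives (3).

If $d'=\infty$, use only linear forms. Then (12) contributes $M\sum(1-t_j)+M\rho$, so $c(P)\ge M\sum(1-t_j)-\Gamma(t)$. Now (3) follows from $0\le t_j\le1$. This completes the proof of Theorem 1. Q.E.D.

## Appendix D

We prove the lower bound of Theorem 2. We first need two lemmas on oscillatory integrals.

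**Lemma 7.** *Let $F$ be a real polynomial on $\mathbb R^n$, $n\ge2$, and let $\phi$ be smooth with support in a fixed ball. Suppose $|\nabla F|\ge R$ at all complex points within distance $1/2$ of $\operatorname{supp}\phi$. Then $\int e^{iF}\phi=O(R^{-L})$ as $R\to\infty$, for every $L$. The constant depends only on $L$, $n$, $\deg F$, the ball, and bounds for the derivatives of $\phi$.*

(Proof) Put $\nu=R^{1/2}$. Insert $1=(\nu/\pi)^{n/2}\int e^{-\nu|x-x_0|^2}dx_0$ and discard the region $|x-x_0|>1/8$. Then expand $\phi$ by Fourier inversion and discard the frequencies $|\xi|>\nu$. Both errors decay faster than any power of $R$.

It remains to bound $\int_Be^{-\Psi}dx$, where $B$ is the real ball of radius $1/8$ about a point $x_0$ within $1/8$ of $\operatorname{supp}\phi$, and
$$\Psi(z)=-iF(z)-i\xi\cdot z+\nu\sum_j(z_j-x_{0j})^2 .$$
On the complex ball $B'$ of radius $1/4$ about $x_0$, we have $|\nabla\Psi|\ge R/2$ for large $R$. Also, $0\le\operatorname{Re}\Psi\le\nu/64$ on $B$, with equality on the right along $\partial B$.

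Move each $x\in B$ along $\overline{\nabla\Psi}/|\nabla\Psi|^2$ for the time $\nu/64-\operatorname{Re}\Psi(x)$. The displacement is $O(R^{-1/2})$, and $\partial B$ stays fixed. Hence $\partial B$ bounds in
$$Y=\{z\in B':\operatorname{Re}\Psi\ge\nu/64\}.$$

The pairs $(Y,\partial B)$ have bounded complexity. By (A2), $\partial B$ therefore bounds a semialgebraic chain in $Y$ with bounded complexity and bounded multiplicities. The form $e^{-\Psi}dz$ is closed on $\mathbb C^n$, so (A3) gives $\int_Be^{-\Psi}=O(e^{-\nu/64})$. Q.E.D.

Fix a nonzero $\chi\ge0$ in $C_c^\infty(1,2)$, and put
$$I(f,\varphi)=\iint e^{iuf(x)}\chi(u)\varphi(x)\,du\,dx .$$
Fix rational numbers $c_2\ge0$ and $0<\eta<1$, and let $L=c_2+2$. Let $Z_C(f)$ be the set of $y\in\mathbb R^N$ such that, for every $r\in[\varepsilon^L,\varepsilon^\eta]$, some $z\in\mathbb C^N$ satisfies
$$|z-y|\le Cr,\qquad|f(z)|+r|\nabla f(z)|\le2\varepsilon^{-\eta}.$$

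**Lemma 8.** *Fix $\varphi\in C_c^\infty(\mathbb R^N)$ and a bound for $\deg f$. There is an integer $C$ such that the following holds for small $\varepsilon$. If $|I(f,\varphi)|\ge\varepsilon^{c_2}$, then there are an affine map $G$ and a polynomial map $\psi$ of $\mathbb R^N$, with degrees and coefficients bounded by $C$, such that:*

1. *$|\det G'|\max_{[0,1]^N}|\det\psi'|\ge\varepsilon^{c_2+\eta}$;*
2. *$\psi([0,1]^N)$ has width at least $\varepsilon^\eta$ in every direction;*
3. *$\psi([0,1]^N)\subset Z_C(f\circ G)$.*

(Proof) Call $\varphi$ admissible if its support is in a bounded ball and $\partial^\gamma\varphi=O(\varepsilon^{-\eta|\gamma|})$ for all $\gamma$. We first show that, for admissible $\varphi$ and large $C$,
$$I(f,\varphi)=O\big(\operatorname{vol}(Z_C(f)\cap\operatorname{supp}\varphi)+\varepsilon^L\big).\tag{14}$$

Consider the dyadic cubes $J$ of side $r\in[\varepsilon^L/2,\varepsilon^\eta]$ such that $|f|+r|\nabla f|>\varepsilon^{-\eta}$ on the complex ball of radius $(\sqrt N+1)r$ about the center. They cover the complement of $Z_C(f)$. List those meeting $\operatorname{supp}\varphi$ by decreasing size. Let $\chi_J$ be a standard bump that equals $1$ on $J$ and is supported in $2J$.

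The function $\varphi_J=\varphi\chi_J\prod_{J'<J}(1-\chi_{J'})$ has derivatives $O(r^{-|\gamma|})$, because earlier cubes are at least as large and cubes of one size have bounded overlap. Lemma 7, applied to $uf$ after rescaling $J$, gives $I(f,\varphi_J)=O(r^N\varepsilon^{L+1})$. There are $O(|\log\varepsilon|)$ sizes, and $\varphi-\sum\varphi_J$ vanishes outside $Z_C(f)$. This proves (14).

Choose $\zeta>0$ with $2(2c_2/\eta+2)\zeta\le\eta$. Suppose that, after $j$ steps, we have an affine map $G$ and an admissible $\varphi_j$ with
$$|\det G'|=\varepsilon^{j\eta},\qquad|I(f\circ G,\varphi_j)|\ge\varepsilon^\kappa,\qquad\kappa=c_2-j\eta+2j\zeta .$$
This holds for $j=0$. Since $I$ is bounded, it forces $j\le2c_2/\eta$.

Apply (A4), with a large order of smoothness, to $Z_C(f\circ G)$ in a ball containing $\operatorname{supp}\varphi_j$. Subdivide the parameter cubes into cubes of side about $\varepsilon^{\zeta/N}$. We obtain $O(\varepsilon^{-\zeta})$ pieces. By Taylor's formula, each is parametrized by a map within $\varepsilon^L$, in $C^1$, of a polynomial map $\psi$ of bounded degree and coefficients.

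The pieces with $\max|\det\psi'|<\varepsilon^{\kappa+2\zeta}$ have total volume $O(\varepsilon^{\kappa+\zeta})$. Every other piece satisfies properties 1 and 3, after increasing $C$. If one of them also satisfies property 2, we are done.

Otherwise, each of them lies in a slab of width $O(\varepsilon^\eta)$. Take a partition of unity at the scale $\varepsilon^\eta$, and assign each bump that meets these pieces to one that it meets. By (14), the unassigned part of $\varphi_j$ contributes $O(\varepsilon^{\kappa+\zeta})$. So the part assigned to some piece contributes at least $\varepsilon^{\kappa+2\zeta}$. Stretching its slab by $\varepsilon^{-\eta}$ gives the data for $j+1$. As $j$ is bounded, the process stops. Q.E.D.

**Step 1** (one linear combination).

Let $P$ and $c$ be as in (7), and fix $\eta$. Take $\varphi\ge0$ equal to $1$ on $[-1,1]^N$. Take $\omega\in C_c^\infty((-1,1)^M)$ whose Fourier transform is nonnegative, and positive on the ball of radius $2$. Then
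$$v(P,\varepsilon)=O\Big(\int\omega(a)\,I(a\cdot P/\varepsilon,\varphi)\,da\Big).$$
By the pigeonhole principle, there are rational $c_1,c_2\ge0$ with $c_1+c_2\le c+\eta$ such that, along a sequence $\varepsilon\to0$, we have $|I|\ge\varepsilon^{c_2}$ on a set of $a$ of volume at least $\varepsilon^{c_1}$.

The conclusion of Lemma 8 is a semialgebraic condition on $(a,\varepsilon)$. By Lemma 3, it holds for $f=a\cdot P/\varepsilon$ along an arc $a$ with $c_k(a)\le c_1$. Let $a$ be defined over $k_1\supset k$, and choose $G$ and $\psi$ over $k_1$ by (A1).

Put $x=G(\psi(z))$, with $z\in(0,1)^N$ algebraically independent over $k_1$. By property 1, $c_{k_1}(x)\le c_2+\eta$. Use the notation (4) for $x$ over $k_1$. The lattice $W$ is spanned by the nonconstant coefficients of $G\circ\psi$, so property 2 gives
$$\varepsilon^\eta G'\mathcal O^N\subset W\subset G'\mathcal O^N.$$

By property 3, for each rational $\sigma\in[0,L-\eta]$, there is $x^*\in x+\varepsilon^\sigma W$ such that $f(x^*)$ and $\nabla f(x^*)W$ lie in $\varepsilon^{-\sigma-2\eta}\mathcal O$. With $\Delta'$ as in Lemma 5, it follows that
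$$\operatorname{ord}g(x^*)\ge-\sigma-2\eta\qquad(g\in\Delta'f).\tag{15}$$
The same holds for all conjugates of $(x,x^*)$ over $k_1$.

Fix $d\in S$, and let $U$ be spanned by all monomials whose degree is in $S$ and at most $d$. Put $\nu_j=\#\{\beta:\min\beta=j\}$ for this set. By Lemma 6,
$$[\mathcal L(U):U_{\mathcal O}]\le K_d(c_2+\eta)-\sum_j\nu_j\tau_j .$$

By Gaussian elimination, we can renumber the coordinates so that, for each $j$, the projection of $\Delta_{k_1}y$ to $y_j,\dots,y_N$ contains $\varepsilon^{\tau_j}\mathcal O^{N-j+1}$. Let $U_j\subset U$ consist of the polynomials in these variables. Then $\dim U_j/U_{j+1}=\nu_j$.

For $g\in\mathcal L(U_j)$, each $\varepsilon^{|\gamma|\tau_j}\partial_y^\gamma g$ is integral at all conjugates of $x$. It suffices to check this on a basis over $\mathbb F_{k_1}$, where these derivatives are obtained by applying elements of $\Delta_{k_1}$. By Taylor's formula, $g(x^*)$ and $g(x)$ have the same residue when $\sigma>\tau_j$, for every conjugate pair.

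A primitive element of $\mathcal L(U_j)$ is a unit at some conjugate. Hence (15), with $\sigma$ decreasing to $\tau_j$, gives
$$\Delta'f\cap U_j\subset\varepsilon^{-\tau_j-2\eta}\mathcal L(U_j).$$
Summing over the filtration cancels the term $\sum\nu_j\tau_j$. The index of $\Delta'$ is at most $\Gamma(s)+|s|\le N|s|$. Therefore
$$[\Delta f\cap U:U_{\mathcal O}]\le(K_d+N)c_2+O(\eta),\tag{16}$$
with a constant that depends only on $d$ and $N$.

**Step 2** (all components).

Take independent conjugates $a^{(1)},\dots,a^{(M)}$ of $a$ over $k$. Each $f_i=a^{(i)}\cdot P/\varepsilon$ satisfies (16). A linear form over $\mathbb F_k$ that is integral at $a$ is integral on $\Delta_ka$. So Lemma 4 gives $\operatorname{ord}\det(a^{(i)})\le c_1$.

The derivations $\delta$ with $\delta a^{(i)}\in\Delta_ka^{(i)}$ for all $i$ have index at most $Mc_1$. By independence, we can subtract an element of $\Delta_k$ from such a $\delta$ so that all $\delta a^{(i)}$ vanish. This does not change $\delta P$, and hence
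$$a^{(i)}\cdot\delta P\in\varepsilon\,\Delta f_i\qquad(1\le i\le M).$$
Now (9) and (16) give
$$c(P)\ge MD_d-(D_d+M)c_1-M(K_d+N)c_2-O(\eta).$$
The numbers $c_1,c_2$ do not depend on $d$, and the inequality is trivial with $(0,0)$ in place of $(D_d,K_d)$. So it holds for every convex combination $(D,K)$ of these pairs.

Choose $D$ by $MD=\min\{M(H-M),\Lambda(H-MN)\}$, and let $K$ be least with $\Lambda(MK)=MD$. Then $(D,K)$ is such a combination, and we may assume that the truncation of $S$ includes the degrees involved. Since $D+M\le H$ and $M(K+N)\le H$,
$$2\lambda_S(H)\ge c(P)+Hc\ge MD-O(\eta).$$
Letting $\eta\to0$ completes the proof of Theorem 2. Q.E.D.
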